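# GRIDCAR: Optimal Time Complexity under a Lipschitz Hessian with Local Steps and Delay-Corrected Sparse Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Moving a model between a server and its workers often takes longer than computing gradients. For smooth non-convex objectives, homogeneous data and equally slow links in both directions, Tyurin (2026) proved that random sparsification cannot improve on Minibatch SGD or single-worker SGD beyond logarithmic factors. He left open whether second-order smoothness changes this. We settle the question by determining, up to logarithmic factors, the optimal time complexity of zero-respecting sparsified methods under a Lipschitz Hessian. Our method, GRIDCAR, combines local steps, mean-preserving sparse averaging and corrections of stale averages on dyadic time scales. To reach gradient norm $\varepsilon$, each of $n$ workers exchanges $\tilde O(d\varepsilon^{-3/2})$ coordinates and computes $\tilde O(\varepsilon^{-7/4}+\sigma^2\varepsilon^{-7/2}/n)$ ordinary stochastic gradients. The better of this method and a single worker matches our lower bound. We also show that zero-respecting methods that send whole vectors can be polynomially slower.

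## 1 Introduction

In data-parallel training, $n$ workers compute stochastic gradients of one objective $f:\mathbb R^d\to\mathbb R$ and communicate through a server. Suppose a gradient takes $h$ seconds and a coordinate takes $\tau$ seconds to send. More workers reduce the noise, but they do not shorten the $\tau d$ seconds needed to deliver a model.

There are several ways to attack this cost. With **local training**, workers take many steps between messages. With **sparse averaging**, each message carries only some coordinates. With **delay correction**, a stale average is combined with the progress made since it was formed. LOSCAR-SGD (Maziane et al., 2026) joins these ingredients so that merging leaves the mean of the local models unchanged. Its bound shows that sparsity can be tolerated, but does not show that sparsity is ever necessary.

Under gradient smoothness alone, it is not necessary (Tyurin, 2026). The conclusion of that paper suggests that second-order smoothness might break its lower bound. We determine how much this assumption helps.

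Let $L$ and $Q$ be the Lipschitz constants of the gradient and Hessian, $\Delta$ the initial gap, $\sigma^2$ the variance, and $\varepsilon$ the target gradient norm. Put

$$
N:=\frac{\Delta\sqrt Q}{\varepsilon^{3/2}},\qquad \kappa:=\frac{L}{\sqrt{Q\varepsilon}},\qquad S:=\frac{\sigma^2}{\varepsilon^2}.
$$

Up to constants, $N$ is the iteration count of cubic Newton (Nesterov and Polyak, 2006), and $N\kappa$ is that of gradient descent. Table 1 compares the resulting guarantees.

| Method | Time, up to logarithms |
|---|---|
| Minibatch SGD | $N\kappa\,(\tau d+h+hS/n)$ |
| Inkheart SGD (Begunov and Tyurin, 2026) | $N\kappa\,\big(\tau d(n^{-1/3}+L_A/L)+\sqrt{\tau d\,hS/n}+\tau+h+hS/n\big)$ |
| Patitucci et al. (2025), one worker | $N(h\sqrt\kappa+hS)$ |
| Patitucci et al. (2025), minibatched | $N(\tau d\sqrt\kappa+h\sqrt\kappa+hS/n)$ |
| **GRIDCAR and matching lower bound** | $N(\min\{\tau d,hS\}+h\sqrt\kappa+hS/n)$ |

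*Table 1: The first two rows do not use a Lipschitz Hessian. The structural constant $L_A$ can be of order $L$.*

### 1.1 Contributions

- Our main result, Theorem 4.1, removes the factor $\sqrt\kappa$ from the communication time of accelerated minibatching. It keeps the optimal computation time, including linear speedup. It needs no Hessian oracle, sample reuse or smoothness of individual samples.
- Theorem 4.2 gives a matching lower bound. A Lipschitz Hessian lowers Tyurin's barrier by the full factor $\kappa$, and the remaining barrier does not decrease polynomially with $n$.
- Theorem 4.3 separates sparse from dense synchronization at equal bandwidth.

### 1.2 Related work

**Local training and delay correction.** We draw on the mean identity of Maziane et al. (2026), and our rule (2) resembles their merge rule. Zhu et al. (2021) use a dense correction of the same kind. Bullins et al. (2021) average local solutions of Newton subproblems, for convex objectives with a stochastic Hessian-vector oracle and dense messages.

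**Compression and sparsification.** Complementary masks appear in Szlendak et al. (2022). Gruntkowska et al. (2024) and Begunov and Tyurin (2026) exploit cancellation between differently compressed server messages when $L_A$ is small. A Lipschitz Hessian does not make $L_A$ small. Our worker grid is the usual two-dimensional layout for parallel matrix-vector products.

**Second-order smoothness.** We use restarted momentum (Li and Lin, 2023; Marumo and Takeda, 2024) and certificates of non-convexity (Carmon et al., 2017). Extrapolated queries trade bias for variance in Cutkosky and Mehta (2020). Dyadic sums go back to Fenwick (1994) and Dwork et al. (2010). Chen et al. (2026) use them to track derivatives with sample reuse.

**Lower bounds.** Theorem 4.2 adapts Tyurin's windowed chain and the oracle of Arjevani et al. (2023). Its statistical term is the parallel form of the known $\varepsilon^{-7/2}$ bound (Arjevani et al., 2020). Its deterministic term is due to Zhou (2026). Theorem 4.3 combines a chain of Carmon et al. (2021) with saturating links, an idea of Woodworth et al. (2021).

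## 2 Problem setup

Starting from $x^0=0$, we seek a point with $\|\nabla f(x)\|\le\varepsilon$. Any node may output it. We assume $N,\kappa\ge1$, which holds for small $\varepsilon$.

**Assumption 2.1 (Timing model).** A stochastic gradient takes $h$ seconds. Each worker has its own link to the server, which takes $\tau$ seconds per coordinate in either direction. Links and workers operate in parallel, and other arithmetic is free.

This is Tyurin's model with equal link speeds.

**Assumption 2.2 (Lower boundedness).** $f(0)-\inf f\le\Delta$.

**Assumption 2.3 (Smoothness).** The gradient of $f$ is $L$-Lipschitz, and its Hessian is $Q$-Lipschitz in operator norm.

**Assumption 2.4 (Stochastic gradients).** All workers query the same oracle $g(x,\xi)$, using a fresh independent sample in every call. For all $x$,
$$\mathbb E g(x,\xi)=\nabla f(x),\qquad \mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2.$$

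The lower bounds need a class of methods. A node *knows* coordinate $j$ once an oracle answer or message has given it a nonzero $j$-th entry.

**Definition 2.5 (Method classes).** A method is *zero-respecting* if each node's queries, messages and output are supported on coordinates it knows. Such a method is:

- *admissible* if the sequences of coordinate indices sent to the workers are drawn before the run, independently of $f$ and the samples;
- *dense* if the server sends only whole vectors, each usable no earlier than $\tau d$ seconds after it is formed.

Admissible masks may be arbitrarily correlated. They include Rand-$K$ and Perm-$K$ with prescribed sizes. The timing and values of messages may be adaptive. Dense methods include Minibatch SGD, Local SGD and their overlapped versions.

The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute constants and powers of $\log(2nN\kappa/\delta)$, where $\delta$ is the failure probability.

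## 3 Local steps with dyadic sparse corrections

Set
$$\mu:=\sqrt{Q\varepsilon},\qquad r:=\tfrac1{100}\sqrt{\varepsilon/Q}.$$
A round starts at a common point $x$ and estimates its gradient by $\hat g$. It then works with the model
$$q(u):=\langle\hat g,u\rangle+\tfrac12\langle u,Hu\rangle,\qquad H:=\nabla^2f(x).$$
The matrix $H$ is accessed only through differences of stochastic gradients. The round seeks $u$ with $\|u\|\le2r$ and one of the properties

$$
\text{descent: } q(u)\le-\mu r^2/4,\qquad\quad \text{stationary: } \|\nabla q(u)\|\le66\mu r. \tag{1}
$$

Let $k\ge2$ be the largest power of two with $5\cdot10^6k^2\log_2k\le\sqrt n$. Thus $k=\tilde\Theta(n^{1/4})$. Define
$$D:=\frac r{64k},\qquad \ell:=\frac{\mu r^2}{D^2}=4096\mu k^2,\qquad M:=H+\ell I.$$
A *witness* is a vector $w$ with $\langle w,Hw\rangle<-\frac\ell2\|w\|^2$.

Consider a loop whose horizon $W$ is a power of two. For $1\le t<W$, let $s(t)$ be the largest power of two dividing $t$, and put
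$$t^-:=t-s(t),\qquad m(t):=W/s(t).$$
Each value $m\in\{2,4,\dots,W\}$ occurs $m/2$ times. The chain $t\to t^-\to\dots\to0$ has at most $\log_2W$ links. Algorithm 1 uses horizon $k$. Its subroutines are specified in Appendix A.

**Algorithm 1: GRIDCAR (GRId-based Dyadic Corrected AveRaging)**

Set $x=0$. Repeat for at most $1+\lfloor\Delta/(21Qr^3)\rfloor$ rounds:

1. Broadcast $x$ and estimate $\hat g$.
2. Set $y_0=\mathrm{DenseSolve}(-\hat g)$ and $z_0=v_0=0$.
3. If $-\langle\hat g,y_0\rangle<\frac\ell4\|y_0\|^2$, store $y_0$ as a witness and go to 6. Otherwise, if $\|y_0\|>D$, set $u=Dy_0/\|y_0\|$, label it *descent*, and go to 6.
4. For $t=0,\dots,k-1$:
   - If $t\ge1$, merge:
   $$y_t=y_{t^-}+\mathrm{SparseSolve}_{m(t)}(z_t-z_{t^-}).\tag{2}$$
   - Set $v_{t+1}=v_t+y_t-z_t$ and $z_{t+1}=z_t+v_{t+1}$.
   - If $\|v_{t+1}\|>D$, set $u=\mathrm{Lift}(z_t,y_t)$, label it *descent*, and go to 6.
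5. Set $u=\mathrm{Lift}\big(\frac1k\sum_{t<k}z_t,\frac1k\sum_{t<k}y_t\big)$ and label it *stationary*.
6. Each worker uploads one witness stored in this round, or zero. If the server now has a witness $w$, set $u=\pm Dw/\|w\|$ with $\langle\hat g,u\rangle\le0$, and label it *descent*.
7. If $u$ is labeled stationary, output $x+u$. Otherwise set $x\leftarrow x+u$.

**One round in detail.** The point $y_t$ approximates a solution of $\nabla q(y)+\ell(y-z_t)=0$. Step 4 is therefore a proximal method with undamped momentum. A large velocity certifies a decrease of $q$. A velocity that stays small certifies a small average gradient. Workers solve the proximal equations by local steps, and a failed local solve yields a witness.

**Compressed synchronization.** Suppose $m^2\le n$. Split the coordinates into $m$ fixed blocks of size at most $\lceil d/m\rceil$, with projections $P_1,\dots,P_m$. Arrange workers in an $m\times m$ grid with $\nu=\lfloor n/m^2\rfloor$ workers per cell.

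Worker $i$ of cell $(a,c)$ receives $P_av$ and runs a local routine $\mathcal U$ to obtain $U_{aci}$. It returns only $P_cU_{aci}$. The server forms

$$
w=\frac1\nu\sum_{a,c,i}P_cU_{aci}. \tag{3}
$$

The local inputs sum to $v$, and the return masks preserve the mean. Hence a routine that is nearly linear in expectation can be applied to $v$ although each worker sees only one block.

**Merge rule.** Rule (2) adds the effect of recent progress to a stale averaged solution. Frequent corrections use short messages, so every time scale costs about $d$ coordinates.

Sparsity also amplifies noise. By Lemma A.3, a Hessian-vector product with error $\alpha\|v\|$ costs about $\sigma^2Q^2m^3/(n\alpha^4)$ samples per worker. However, a correction at scale $m$ concerns a displacement of length at most $r/m$, so it tolerates $\alpha\approx m\mu$. The $m/2$ corrections at that scale then cost about $S/n$ samples in total.

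**Special cases.** Let $W_0\ge2$ be the smallest power of two with $W_0^2\ge\kappa$. In two regimes we replace steps 2–6 by the routine Inertial of Section A.3, with
$$\lambda=0,\quad b=-\hat g,\quad \beta=\mu r,\quad W=W_0,\quad \eta=1/(\mu W_0^2).\tag{4}$$

- If $k$ does not exist or $hS\le\tau d$, one worker runs the whole method alone.
- Otherwise, if $W_0\le k$, the server runs Inertial using the grid.

Algorithm 1 is used as written in the remaining case, where $k<W_0\le2\sqrt\kappa$.

**Connection to LOSCAR-SGD.** On synchronized coordinates, that method uses the merge $\bar y+(z-y)$. Rule (2) has the same form, with the progress passed through the proximal equation. In both methods, control of the mean replaces agreement between workers. Here staleness is chosen deliberately, on all dyadic scales.

## 4 Theory

All results are expressed through
$$\mathcal T:=N\Big(\min\{\tau d,hS\}+h\sqrt\kappa+\frac{hS}n\Big).$$

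**Theorem 4.1 (Convergence guarantee).** *Let Assumptions 2.1–2.4 hold, let $\delta\in(0,1)$, and suppose $d\ge\min\{n^{1/4},\sqrt\kappa\}$. GRIDCAR is admissible and stops within $\tilde O(\mathcal T)$ seconds. With probability at least $1-\delta$, its output satisfies $\|\nabla f(x)\|\le\varepsilon$.*

**Interpretation.** Each worker exchanges the equivalent of $\tilde O(1)$ vectors per Newton-type step. Apart from logarithms, $L$ affects only the number of sequential gradient computations. The statistical term has linear speedup.

**Special case: one worker.** For $n=1$, we recover the rate of Patitucci et al. (2025) up to logarithms.

**Lower bounds.** Let $K$ be the smallest even integer with $K\ge\log_2(8nN^2\kappa^2)$, and let $C$ be a sufficiently large absolute constant. Let $d_0=d_0(\Delta,L,Q,\varepsilon)$ be the dimension of Zhou's instance, recalled in Section A.8.

**Theorem 4.2 (Admissible methods).** *Suppose $N\ge CK^3$ and $d\ge\max\{N,d_0\}$. For every admissible method there is an instance satisfying Assumptions 2.2–2.4 on which, with probability at least $3/4$, it needs $\tilde\Omega(\mathcal T)$ seconds to output an $\varepsilon$-stationary point.*

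**Theorem 4.3 (Dense methods).** *Let $1\le\bar\kappa\le\kappa$. Suppose $N\ge C(K^3+\bar\kappa^{1/7})$ and $d\ge N\bar\kappa^{3/7}$. In the same sense, every dense method needs time*
$$\tilde\Omega\big(N\bar\kappa^{3/7}\min\{\tau d,\ hS/\bar\kappa^4\}\big).$$

For example, take $\Delta=L=Q=\sigma=h=1$ and $n=\tau d=1/\varepsilon$, with $d$ large. GRIDCAR takes $\tilde O(\varepsilon^{-5/2})$ seconds. The best earlier entry of Table 1 gives $\varepsilon^{-11/4}$. Taking $\bar\kappa=\varepsilon^{-1/4}$ shows that every dense method needs $\tilde\Omega(\varepsilon^{-5/2-3/28})$.

**Time complexity.** Theorems 4.1 and 4.2 together give the following answer.

**Corollary 4.4 (Optimal time complexity).** *If $N\ge CK^3$ and $d\ge\max\{N,d_0,\sqrt\kappa\}$, the optimal worst-case time of admissible methods with success probability $1/2$ is*
$$
\tilde\Theta\left(\frac{\Delta\sqrt Q}{\varepsilon^{3/2}}\min\Big\{\tau d,\frac{h\sigma^2}{\varepsilon^2}\Big\}+\frac{h\Delta L^{1/2}Q^{1/4}}{\varepsilon^{7/4}}+\frac{h\Delta\sqrt Q\,\sigma^2}{n\varepsilon^{7/2}}\right).
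$$

## 5 Conclusion

Under a Lipschitz Hessian, corrected sparse averaging achieves Newton-type communication together with optimal stochastic first-order computation. Dense synchronization cannot do so in general.

The result concerns worst-case complexity. Its constants are very large, and we make no claim about practical speed. The lower bounds do not cover value-dependent masks such as Top-$K$. Message latency, unequal worker speeds and heterogeneous data are also outside the model.

## A Proofs

For a random vector $X$, write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Note that $\mu=100Qr$, $\mu r=\varepsilon/100$ and $\sigma^2Q^2/\mu^4=S$.

### A.1 Within-round model

**Lemma A.1 (Outcome of a round).** *Suppose $\|\hat g-\nabla f(x)\|\le Qr^2$ and $\|u\|\le2r$. Descent in (1) implies $f(x+u)\le f(x)-21Qr^3$. Stationarity in (1) implies $\|\nabla f(x+u)\|\le\varepsilon$.*

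*Proof.* Taylor's theorem gives
$$|f(x+u)-f(x)-q(u)|\le2Qr^3+\tfrac43Qr^3,\qquad \|\nabla f(x+u)-\nabla q(u)\|\le3Qr^2.$$
Now use $\mu r^2/4=25Qr^3$ and $66\mu r+3Qr^2<\varepsilon$. ∎

We amplify success probabilities by a standard *selection* rule (Hsu and Sabato, 2016). Draw $J$ independent copies of $X$. Return the copy that is the center of the smallest ball containing more than half of the copies.

If $\operatorname{Var}X\le s^2$, the result is within $6s$ of $\mathbb EX$ with probability at least $1-e^{-J/8}$. Indeed, by Chebyshev and Hoeffding, more than half of the copies lie within $2s$ of the mean with that probability. The selected ball then has radius at most $4s$ and contains one of them.

We obtain $\hat g$ by selection from minibatch averages. Accuracy $Qr^2$ takes $\tilde O(\tau d+h+hS/n)$ seconds, or $\tilde O(h+hS)$ for a worker alone. The logarithmic parameter $J$ is fixed in Section A.7.

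### A.2 Exact mean of the sparse average

**Lemma A.2 (Mean and variance).** *Let the workers in (3) run $\mathcal U$ independently, and put $\bar w=\frac1{m\nu}\sum_{a,c,i}U_{aci}$. Then*
$$\mathbb Ew=\mathbb E\bar w=\sum_a\mathbb E\,\mathcal U(P_av),\qquad \operatorname{Var}w=m\operatorname{Var}\bar w=\frac1\nu\sum_a\operatorname{Var}\mathcal U(P_av).$$

*Proof.* The law of $U_{aci}$ depends only on $a$. Use independence, $\sum_cP_c=I$ and $\sum_c\|P_cy\|^2=\|y\|^2$. ∎

We will often use $\sum_a\|P_av\|\le\sqrt m\|v\|$ and $1/\nu\le2m^2/n$. Define the finite difference
$$\mathrm{FD}_{\rho,B}(v)=\frac{\|v\|}{\rho B}\sum_{j=1}^B\Big[g\big(x+\rho v/\|v\|,\xi_j\big)-g(x,\xi_j')\Big],\qquad \mathrm{FD}_{\rho,B}(0)=0.$$
Assumptions 2.3 and 2.4 give

$$
\|\mathbb E\,\mathrm{FD}_{\rho,B}(v)-Hv\|\le\frac{Q\rho}2\|v\|,\qquad \operatorname{Var}\mathrm{FD}_{\rho,B}(v)\le\frac{2\sigma^2}{B\rho^2}\|v\|^2. \tag{5}
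$$

The routine $\mathrm{Product}_m(v,\alpha)$ applies selection to (3), with
$$\mathcal U=\mathrm{FD}_{\rho,B},\qquad \rho=\frac{\alpha}{Q\sqrt m},\qquad B=1+\Big\lceil\frac{288\sigma^2}{\nu\rho^2\alpha^2}\Big\rceil.$$
Its *local* version runs on one worker, with $m=\nu=1$ and no messages.

**Lemma A.3 (Products).** *With probability at least $1-e^{-J/8}$, the output is within $\alpha\|v\|$ of $Hv$. The time is*
$$\tilde O\big(\tau\lceil d/m\rceil+h+h\sigma^2Q^2m^3/(n\alpha^4)\big),$$
*or $\tilde O(h+h\sigma^2Q^2/\alpha^4)$ for the local version.*

*Proof.* By Lemma A.2 and (5), the bias is at most $\alpha\|v\|/2$ and the variance is at most $(\alpha\|v\|/12)^2$. Selection gives the error bound. Each copy needs two block messages and $2B$ gradients per worker. ∎

Until Section A.7, we analyze an idealized run in which any Product output violating this bound is replaced by $Hv$. The replacement preserves independence and equality in law of the workers' local routines.

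### A.3 Inertial steps with dyadic merging

Let $A=H+\lambda I$ satisfy $\|A\|\le1/\eta$, and put $\phi(u)=\frac12\langle u,Au\rangle-\langle b,u\rangle$. Given $\beta>0$ and a power of two $W\ge2$, set $\bar p=\beta W$ and $R=\eta\beta W^2$.

**Inertial.** If $\|b\|>\bar p$, return $\eta\bar p\,b/\|b\|$, labeled descent. Otherwise set $u_0=p_0=0$ and $G_0=-b$. For $t=0,\dots,W-1$:

1. If $t\ge1$, set
$$G_t=G_{t^-}+\lambda(u_t-u_{t^-})+\mathrm{Product}\Big(u_t-u_{t^-},\frac{m(t)}{8\eta W^2\log_2W}\Big).$$
2. Set $p_{t+1}=p_t-G_t$. If $\|p_{t+1}\|>\bar p$, return $u_t+\frac\eta2p_{t+1}$, labeled descent.
3. Set $u_{t+1}=u_t+\eta p_{t+1}$.

If the loop finishes, return $\frac1W\sum_{t<W}u_t$, labeled stationary. The grid version requires $W^2\le n$ and uses $\mathrm{Product}_{m(t)}$. The local version uses local products.

**Lemma A.4 (Descent or small residual).** *A descent output satisfies $\|u\|\le2R$ and $\phi(u)\le-\beta R/4$. A stationary output satisfies $\|u\|\le R$ and $\|Au-b\|\le9\beta/8$. The grid and local times are, respectively,*
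$$\tilde O\big(\tau(d+W)+hW+h\sigma^2Q^2(\eta W^2)^4/n\big),\qquad \tilde O\big(hW+h\sigma^2Q^2(\eta W^2)^4\big).$$

*Proof.* If $\|b\|>\bar p$, then $\|u\|\le R$ and $\phi(u)\le-\eta\bar p^2/2=-\beta R/2$.

Otherwise, every computed displacement satisfies $\|u_t-u_{t^-}\|\le R/m(t)$. Each link of the dyadic chain therefore contributes error at most $\beta/(8\log_2W)$. Hence
$$\|G_t-\nabla\phi(u_t)\|\le e:=\beta/8=\bar p/(8W).$$
If the loop finishes, then $\sum_{t<W}G_t=-p_W$ and every $\|u_t\|\le R$. This proves the stationary claim.

An exit from the loop occurs at some $t\ge1$. Since $\phi$ is quadratic, for $1\le j\le t$,
$$\phi(u_j)-\phi(u_{j-1})=\tfrac\eta2\langle\nabla\phi(u_j)+\nabla\phi(u_{j-1}),p_j\rangle\le\tfrac\eta2\langle p_{j-1}-p_{j+1},p_j\rangle+\eta e\bar p.$$
Summing gives $\phi(u_t)\le-\frac\eta2\langle p_t,p_{t+1}\rangle+t\eta e\bar p$. Expanding at $u_t$ and using $G_t=p_t-p_{t+1}$, we get
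$$\phi\big(u_t+\tfrac\eta2p_{t+1}\big)\le-\tfrac{3\eta}8\|p_{t+1}\|^2+t\eta e\bar p+\tfrac\eta2e\|p_{t+1}\|\le-\tfrac\eta4\|p_{t+1}\|^2\le-\tfrac{\beta R}4.$$
Also, $\|G_t\|\le\|G_{t-1}\|+\bar p+2e\le4\bar p$. Thus $\|p_{t+1}\|\le5\bar p$ and $\|u\|\le\eta\bar p(W+3/2)\le2R$.

For the time bounds, sum Lemma A.3 over the $m/2$ calls at each scale $m$. ∎

Define $\mathrm{Reduce}(b)$ as local Inertial with $\lambda=\ell$, $\beta=\|b\|/5$ and $\eta=128/(\ell W^2)$. Here $W$ is the smallest power of two with $\ell W^2\ge128(L+\ell)$. Set $\mathrm{Reduce}(0)=0$. If the label is descent, the worker stores the vector as a witness and returns zero.

**Corollary A.5 (Local residual reduction).** *Reduce either stores a valid witness or returns $u$ with*
$$\|Mu-b\|\le\|b\|/4,\qquad \|u\|\le26\|b\|/\ell.\tag{6}$$
*For $k\le2\sqrt\kappa$, its time is $T_R=\tilde O(h\sqrt\kappa/k+hS/k^8)$.*

*Proof.* A descent output has $\phi(u)\le-\frac{32}{25}\|b\|^2/\ell$. Every non-witness satisfies
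$$\phi(u)\ge\tfrac\ell4\|u\|^2-\|b\|\|u\|\ge-\|b\|^2/\ell.$$
So a descent output is a witness. The other claims follow from Lemma A.4. ∎

### A.4 Sparse averaging of local solutions

Mixing blocks of different approximate solutions can destroy a small residual, and $M$ may be singular. We therefore measure accuracy by
$$\operatorname{def}(v,w):=\min_{y}\big\{\|w-y\|+\|My/\ell-v\|\big\}.$$
This is a seminorm of the pair $(v,w)$, since it is a distance to a linear subspace.

For $m\le k$, put
$$\theta=\sqrt{m/n},\qquad \omega=m/\sqrt n,\qquad \rho=\frac{\theta\ell}{104Q},\qquad B=1+\Big\lceil\frac{10^5\sigma^2}{\rho^2\ell^2}\Big\rceil.$$
The choice of $k$ ensures $\omega\le1/444$.

Define $\mathcal U(v')$ as follows. Start from $b_0=\ell v'$. For $j=1,\dots,j_*:=\lceil\log_2(2/\theta)\rceil$, set
$$u_j=\mathrm{Reduce}(b_{j-1}),\qquad b_j=b_{j-1}-\ell u_j-\mathrm{FD}_{\rho,B}(u_j).$$
If Reduce stores a witness, set the current and all later $u_j,b_j$ to zero. Return $U=\sum_ju_j$. The routine $\mathrm{SparseSolve}_m(v)$ applies selection to (3) with this $\mathcal U$.

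**Lemma A.6 (Sparse solve).** *With probability at least $1-2e^{-J/8}$, either a worker stores a witness or the output $\hat w$ satisfies*
$$\operatorname{def}(v,\hat w)\le600\,\omega\|v\|,\qquad \|\hat w\|\le53\sqrt m\,\|v\|.$$
*The time is $\tilde O(\tau\lceil d/m\rceil+T_R+hSn/(mk^8))$.*

*Proof.* **Step 1: one worker.** Write $\mathrm{FD}_{\rho,B}(u_j)-Hu_j=e_j+\zeta_j$, where $e_j$ is the conditional mean given $u_j$ and the past. Both terms are zero from a witness onward. By (5) and (6),
$$\|e_j\|\le\tfrac\theta8\|b_{j-1}\|,\qquad \mathbb E\zeta_j=0,\qquad \|\zeta_j\|_{L^2}\le\tfrac18\|b_{j-1}\|_{L^2}.$$
Either $b_j=0$ or $b_j=(b_{j-1}-Mu_j)-e_j-\zeta_j$. Consequently,
$$\|b_j\|_{L^2}\le2^{-j}\ell\|v'\|,\qquad \|U\|_{L^2}\le52\|v'\|.$$
Put $Y=b_{j_*}+\sum_je_j$ and $Z=\sum_j\zeta_j$. Then
$$\|Y\|_{L^2}\le\theta\ell\|v'\|,\qquad \mathbb EZ=0,\qquad \|Z\|_{L^2}\le\ell\|v'\|/4.$$
These bounds do not condition on the absence of witnesses. When there is no witness, telescoping also gives $MU-\ell v'=-Y-Z$.

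**Step 2: the grid.** Define $\bar Y$ and $\bar Z$ with the same weights as $\bar w$ in Lemma A.2. The triangle inequality and independence give, respectively,
$$\|\bar Y\|_{L^2}\le\theta\sqrt m\,\ell\|v\|=\omega\ell\|v\|,\qquad \|\bar Z\|_{L^2}\le\frac{\ell\|v\|}{4\sqrt{m\nu}}\le\omega\ell\|v\|.$$
By Lemma A.2, $w$ and $\bar w$ have a common mean $w^\circ$, with $\|w^\circ\|\le52\sqrt m\|v\|$. Both variances are at most $52^2\|v\|^2/\nu\le(74\omega\|v\|)^2$.

**Step 3: selection.** Except with probability $e^{-J/8}$, we have $\|\hat w-w^\circ\|\le444\omega\|v\|$. This gives the norm bound.

By Markov's inequality, each repetition satisfies both
$$\|\bar w-w^\circ\|\le148\omega\|v\|,\qquad \|\bar Y+\bar Z\|\le4\omega\ell\|v\|$$
with probability at least $1/2$. Except with probability $2^{-J}$, some repetition does. If there is no witness, that repetition has $M\bar w-\ell v=-\bar Y-\bar Z$. Taking $y=\bar w$ bounds the defect by $(444+148+4)\omega\|v\|$.

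The time follows from $B=O(1+Sn/(mk^8))$. ∎

### A.5 Dense corrections

Put
$$\gamma:=\frac D{4000k},\qquad \alpha_0:=\frac{\ell\gamma}{2r}=\frac\mu{125}.$$

**DenseSolve$(b)$.** Start from $y=0$. Compute
$$\hat e=b-\ell y-\mathrm{Product}_1(y,\alpha_0/16).$$
If $\|\hat e\|\le\alpha_0\|y\|/2$, return $y$. Otherwise worker 1 computes $\mathrm{Reduce}(\hat e)$, the server adds the result to $y$, and the procedure repeats. After $2+\lceil\log_2(1+3(L+\ell)/\alpha_0)\rceil$ passes, return $y$ in any case.

**Lemma A.7 (Dense solve).** *Unless a witness is stored, the output satisfies $\|My-b\|\le\alpha_0\|y\|$. The time is $\tilde O(\tau d+T_R+hS/n)$.*

*Proof.* Let $e=b-My$, so $\|\hat e-e\|\le\alpha_0\|y\|/16$. Passing the test gives the claimed residual.

If the test fails, then $\|\hat e-e\|\le\|\hat e\|/8$. By (6), the next residual has norm at most $\frac38\|\hat e\|\le\frac12\|e\|$. Failure also implies $\|e\|\ge\frac7{16}\alpha_0\|y\|$, and hence
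$$\|b\|\le\|e\|+(L+\ell)\|y\|\le\big(1+3(L+\ell)/\alpha_0\big)\|e\|.$$
The initial residual is $b$, so the test passes within the allowed number of passes. The time follows from Lemma A.3 and Corollary A.5. ∎

**Lift$(z,y)$.** Compute $u=\mathrm{DenseSolve}(\ell z-\hat g)$. Have worker 1 run $\mathrm{Reduce}(u-y)$, only to look for a witness. Return $u$.

**Lemma A.8 (Recovering a proximal point).** *Suppose $\|y\|\le r$ and $\operatorname{def}(z-\hat g/\ell,y)\le\gamma$. Unless a witness is stored,*
$$\|u-y\|\le60\gamma,\qquad \|u\|\le2r,\qquad \|\nabla q(u)+\ell(y-z)\|\le61\ell\gamma.$$

*Proof.* Put $b=\ell z-\hat g$ and $e=u-y$. Choose $\bar y$ with $\|y-\bar y\|+\|M\bar y-b\|/\ell\le\gamma$. For $s=\mathrm{Reduce}(e)$, symmetry of $M$ and (6) give
$$
\begin{aligned}
\tfrac34\|e\|^2\le\langle Ms,e\rangle&=\langle s,M(u-\bar y)\rangle+\langle Ms,\bar y-y\rangle\\
&\le26\|e\|\big(\alpha_0\|u\|/\ell+\gamma\big).
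\end{aligned}
$$
Since $\|u\|\le r+\|e\|$, we obtain $\frac34\|e\|\le39\gamma+13(\gamma/r)\|e\|$. As $\gamma/r<10^{-5}$, this yields $\|e\|\le60\gamma$ and $\|u\|\le2r$. Finally,
$$\|\nabla q(u)+\ell(u-z)\|=\|Mu-b\|\le2\alpha_0r=\ell\gamma.$$
Adding $\ell\|e\|$ gives the last claim. ∎

### A.6 One-round descent

**Lemma A.9 (One round).** *Suppose the conclusion of Lemma A.6 holds for every SparseSolve call in a round of Algorithm 1. Then the final $u$ has $\|u\|\le2r$ and satisfies the property in (1) given by its label.*

*Proof.* **Step 1: early exits.** A valid witness makes step 6 return $u$ with $q(u)\le-\ell D^2/4=-\mu r^2/4$. If a worker stores a witness, the server uses that one in preference to its own. We may therefore assume that no worker stores one.

Lemma A.7 gives
$$\langle y_0,My_0\rangle\le-\langle\hat g,y_0\rangle+\alpha_0\|y_0\|^2,\qquad \alpha_0\le\ell/4.$$
So a vector stored in step 3 is a valid witness. If none is stored, then for $s\in[0,1]$,

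$$
q(sy_0)+\tfrac\ell2\|sy_0\|^2\le\big(s-\tfrac{s^2}2\big)\langle\hat g,y_0\rangle+\tfrac{s^2}2\alpha_0\|y_0\|^2\le0. \tag{7}
$$

This settles the case $\|y_0\|>D$. From now on, $\|v_1\|=\|y_0\|\le D$.

**Step 2: accumulated defect.** Initially,
$$\operatorname{def}(-\hat g/\ell,y_0)\le\|My_0+\hat g\|/\ell\le\alpha_0D/\ell\le\gamma/2.$$
Every merge has $\|z_t-z_{t^-}\|\le kD/m(t)$. Subadditivity along the dyadic chain and the choice of $k$ give

$$
\operatorname{def}(z_t-\hat g/\ell,y_t)\le\frac\gamma2+\frac{600kD\log_2k}{\sqrt n}\le\gamma. \tag{8}
$$

If the loop does not exit at $j$, then $\|y_j\|\le\|z_j\|+2D\le3kD$. Rule (2) and Lemma A.6 therefore give $\|y_t\|\le56kD\le r$ for every computed $y_t$.

**Step 3: the loop finishes.** By convexity, the averaged pair $(z,y)$ satisfies the hypotheses of Lemma A.8. Since $y-z=v_k/k$,
$$\|\nabla q(u)\|\le\ell D/k+61\ell\gamma\le66\mu r.$$

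**Step 4: the loop exits at $t\ge1$.** Put $V=\|v_{t+1}\|>D$ and $\gamma'=61\gamma$. Set $\bar y_0=y_0$ and $\bar y_t=u$. For $0<j<t$, let $\bar y_j$ attain the defect in (8). By (8) and Lemma A.8, for all $0\le j\le t$,
$$\|\bar y_j-y_j\|\le\gamma',\qquad \|\nabla q(\bar y_j)+\ell(v_{j+1}-v_j)\|\le\ell\gamma'.$$
The updates give $y_j-y_{j-1}=v_{j+1}-v_j+v_{j-1}$. Define
$$E_j=\|v_{j+1}\|^2-\langle v_{j+1},v_j\rangle+\|v_j\|^2.$$
All these velocities have norm at most $V$, and $2\gamma'\le V$. Thus
$$
\begin{aligned}
q(\bar y_j)-q(\bar y_{j-1})&=\tfrac12\langle\nabla q(\bar y_j)+\nabla q(\bar y_{j-1}),\bar y_j-\bar y_{j-1}\rangle\\
&\le-\tfrac\ell2\langle v_{j+1}-v_{j-1},v_{j+1}-v_j+v_{j-1}\rangle+6\ell\gamma'V\\
&=-\tfrac\ell2(E_j-E_{j-1})+6\ell\gamma'V.
\end{aligned}
$$
We have $E_0=\|y_0\|^2$, $E_t\ge\frac34V^2$ and $6k\gamma'\le V/8$. Summing and applying (7) with $s=1$ gives
$$q(u)\le-\tfrac38\ell V^2+\tfrac18\ell V^2\le-\mu r^2/4.$$
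In Steps 3 and 4, Lemma A.8 also gives $\|u\|\le2r$. ∎

### A.7 Proof of Theorem 4.1

**Correctness.** The run contains at most $J\cdot\mathrm{poly}(n,N,\kappa)$ selections, including those inside local routines. In the idealized run, each gradient estimate, unreplaced Product output and SparseSolve call fails its guarantee with conditional probability at most $2e^{-J/8}$. Choose $J=O(\log(2nN\kappa/\delta))$ so that the union of these events has probability at most $\delta$. Outside that union, the real and idealized runs coincide.

Every round then achieves (1). This follows from Lemma A.9, or from Lemma A.4 in the special cases, where (4) gives $\phi=q$ and $R=r$. By Lemma A.1 there are at most $\Delta/(21Qr^3)=O(N)$ descent rounds. The method therefore reaches a stationary round and outputs an $\varepsilon$-stationary point.

**Time.** A worker alone spends $\tilde O(h\sqrt\kappa+hS)$ per round. This case is used only when $hS\le\tau d$ or $n=O(1)$, so its total time is $\tilde O(\mathcal T)$.

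In the other cases, $\tau d<hS$ and $\min\{k,W_0\}\le2d$. If $W_0\le k$, Lemma A.4 gives the round time

$$
\tilde O(\tau d+h\sqrt\kappa+hS/n). \tag{9}
$$

If $k<W_0$, the sparse solves take
$$\sum_{m=2,4,\dots,k}\frac m2\,\tilde O\Big(\tau\lceil d/m\rceil+T_R+\frac{hSn}{mk^8}\Big)=\tilde O\Big(\tau d+h\sqrt\kappa+\frac{hS}{k^7}+\frac{hSn}{k^8}\Big).$$
Since $k^4=\tilde\Theta(n)$, this is within (9). So are the gradient estimate, the two dense solves, the test in Lift and the witness upload. Multiplying by $O(N)$ proves the time bound.

**Admissibility.** All vectors arise from oracle answers through linear combinations and coordinate projections. Pad skipped or shortened subroutines with zero messages to their worst-case length. The transmitted index sequences are then fixed in advance, and the time bounds are unchanged. ∎

### A.8 Proof of Theorem 4.2

**Step 1: the function.** Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\Phi(s)=\pi+2\arctan s$ and $\Gamma(s)=\int_0^{-s}\Psi(t)\,dt$. With $x_j=1$ for $j\le0$, consider this variant of Tyurin's function:
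$$F(x)=\sum_{i=1}^T\Big[\Gamma(x_i)-\Phi(x_i)\prod_{j=i-K}^{i-1}\Psi(x_j)\Big].$$
It has four properties.

1. $F(0)-\inf F\le7T$, since $\Gamma\ge0$, $\Gamma(0)=0$ and $0<\Phi<2\pi$.
2. $\|\nabla^jF\|\le C_1K^j$ for $j=2,3$ and an absolute $C_1\ge1$. Each summand has uniformly bounded partial derivatives of these orders and involves at most $K+1$ coordinates. Each coordinate appears in at most $K+1$ summands. Cauchy–Schwarz bounds the $j$-th derivative in a unit direction by $O(K^{1+j/2})$.
3. If $x_T=0$, then $\|\nabla F(x)\|\ge1$. At the first $i$ with $x_i<1$, we have $\partial_iF\le\Gamma'(x_i)-\Phi'(x_i)\le-1$.
4. If $x_i=0$, then $\partial_iF(x)=-2\prod_{j=i-K}^{i-1}\Psi(x_j)$.

Set $\lambda=2C_1K^2\sqrt{\varepsilon/Q}$ and $T=\lfloor N/(28C_1K^2)\rfloor$. Our hypotheses give $2K\le T\le d$. Place the chain coordinates in $\{1,\dots,d\}$ by a uniformly random injection, and let $f(x)=2\varepsilon\lambda F(x/\lambda)$ on those coordinates.

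Properties 1 and 2, together with $\kappa\ge1$, give Assumptions 2.2 and 2.3. By property 3, an $\varepsilon$-stationary output requires knowledge of chain coordinate $T$.

**Step 2: the oracle.** Call $i$ a *candidate* at $x$ if $x_i=0$ and $x_{i-K},\dots,x_{i-1}$ are all nonzero. The oracle returns $\nabla f(x)$, except that the entry of the largest candidate is multiplied by $\xi/p$. Here $\xi\sim\mathrm{Bernoulli}(p)$ and $p=\min\{1,16/S\}$. That entry has magnitude at most $4\varepsilon$ before multiplication, so Assumption 2.4 holds. We call $\xi=1$ a *success*.

The *frontier* is the largest chain index known to any node. By property 4, it advances one index at a time. Each advance needs a successful call whose query is nonzero at the previous frontier. Reaching $T$ therefore takes at least $hT$ seconds.

By time $hT/(4np)$, the expected number of successes is at most $T/4$. Markov's inequality gives the further bound $\Omega(hTS/n)$ with probability at least $3/4$.

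**Step 3: communication.** If $p>1/32$, then $S<512$, and the bound $hT$ already covers $\Omega(T\min\{\tau d,hS\})$. Otherwise set $A=\lfloor d/32\rfloor\ge1$ and $B=\lfloor1/(32p)\rfloor\ge1$. Divide time into half-open epochs of length $t_0=\min\{\tau A,hB\}$.

In one epoch, a worker receives at most $A$ consecutive entries of its index sequence and completes at most $B$ consecutive calls. During the first $T$ epochs, these lie in segments of the forms $(jA,(j+2)A]$ and $(j'B,(j'+2)B]$, with $0\le j,j'<T$.

An index segment contains at most $d/16$ positions. The probability that it contains at least half of a given window of $K$ chain coordinates is at most $2^K16^{-K/2}=2^{-K}$. A call segment has at least $K/2$ successes with probability at most $(2Bp)^{K/2}\le4^{-K}$. A union bound over workers, segments and windows excludes all these events with probability at least $1-2nT^22^{-K}\ge3/4$.

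On this event, we claim that the frontier advances by at most $K$ per epoch. Suppose it starts an epoch at $a$, and consider the first discovery of $a+K+1$ in that epoch. The discovering worker must already have learned all of $a+1,\dots,a+K$ during the epoch. Fewer than $K/2$ of them came from messages.

Any other such index $i$ was a candidate in one of its earlier calls, whose query vanished beyond $a+K$. A larger candidate $i'$ would satisfy $i'\le a+K+1\le i+K$, which would require $x_i\ne0$. So $i$ was the largest candidate, and learning it required a separate success. There are fewer than $K/2$ successes, a contradiction.

The time is therefore $\Omega(t_0T/K)=\tilde\Omega(N\min\{\tau d,hS\})$. Averaging over the injection gives a fixed instance with the same probability bound.

**Step 4: sequential computation.** We use the block-chain construction of Zhou (2026), calibrated for smoothness order two. When $N$ and $\kappa$ exceed absolute constants, it gives a function on some $\mathbb R^{d_0}$ satisfying Assumptions 2.2 and 2.3. Its coordinates form $\Omega(N\sqrt\kappa)$ layers with two properties:

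- At a point supported on the first $j$ layers, the gradient is supported on the first $j+1$ layers.
- The gradient norm exceeds $\varepsilon$ whenever the last layer is zero.

With exact gradients, any number of zero-respecting workers uncover at most one layer every $h$ seconds. This gives $\Omega(hN\sqrt\kappa)$. For bounded $\kappa$, take $d_0=1$ and use the bound $hT$ instead.

Choosing the largest of the bounds in Steps 2–4 proves the theorem. ∎

### A.9 Proof of Theorem 4.3

Let
$$\Upsilon(s)=120\int_1^s\frac{t^2(t-1)}{1+t^2}\,dt.$$
Then $\Upsilon\ge0$, $\Upsilon(0)\le10$ and $\Upsilon'(0)=0$. Its second and third derivatives are bounded. For $0<\theta\le1$, consider
$$F(x)=\frac{\sqrt\theta}2(x_1-1)^2+\sum_{i=1}^T\chi(x_{i+1}-x_i)+\theta\sum_{i=1}^T\Upsilon(x_i).$$
For $\chi(s)=s^2/2$, Carmon et al. (2021, Lemma 3) prove that

$$
x_T=x_{T+1}=0\quad\Longrightarrow\quad\|\nabla F(x)\|\ge\theta^{3/4}/4. \tag{10}
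$$

We instead define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(s)=1-\Psi(\theta|s|-4)$. It equals $s^2/2$ for $|s|\le4/\theta$, and
$$|\chi'|\le5/\theta,\qquad 0\le\chi''\le1,\qquad |\chi'''|=O(\theta).$$

Statement (10) still holds. If $\|x\|_\infty\le2/\theta$, the gradient is unchanged. Otherwise choose $i$ maximizing $|x_i|$. Every nonzero term of $\partial_iF$ has the sign of $x_i$, and $\theta|\Upsilon'(x_i)|\ge48\theta|x_i|>1$.

For a large absolute constant $C_2$, set
$$\theta=\bar\kappa^{-8/7},\qquad a=8\varepsilon\theta^{-3/4},\qquad \lambda=C_2\theta^{1/8}\sqrt{\varepsilon/Q},\qquad T=\Big\lfloor\frac{N\bar\kappa^{3/7}}{160C_2}\Big\rfloor.$$
Let $f(x)=a\lambda F(x/\lambda)$ on the first $T+1\le d$ coordinates. Its second derivative has norm $O(a/\lambda)$ and its third has norm $O(a\theta/\lambda^2)$. For large $C_2$, these are at most $\bar\kappa\mu\le L$ and $Q$, respectively. Its initial gap is at most
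$$a\lambda\big(\tfrac12\sqrt\theta+10\theta T\big)\le\frac{4C_2\Delta\bar\kappa^{1/7}}N+\frac\Delta2\le\Delta.$$
By (10), the gradient norm is at least $2\varepsilon$ until the frontier reaches $T$.

Beyond the last nonzero chain coordinate of a query, only the next partial derivative can be nonzero. Its magnitude is at most $5a/\theta=40\varepsilon\bar\kappa^2$. Multiply this entry by $\xi/p$, where $\xi\sim\mathrm{Bernoulli}(p)$ and $p=\min\{1,1600\bar\kappa^4/S\}$. This oracle satisfies Assumption 2.4.

If $p>1/32$, then $S/\bar\kappa^4=O(1)$, and the sequential bound $hT$ suffices. Otherwise use epochs of length $t_0=\min\{\tau d,h\lfloor1/(32p)\rfloor\}$. A dense server message formed in an epoch cannot be used in that epoch. The frontier therefore advances by at most the largest number of successes of a single worker.

By the bound on call segments in Section A.8, with probability at least $3/4$ this number is below $K/2$ in each of the first $T$ epochs. Reaching coordinate $T$ thus takes
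$$\Omega(t_0T/K)=\tilde\Omega\big(N\bar\kappa^{3/7}\min\{\tau d,hS/\bar\kappa^4\}\big)$$
seconds. ∎
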